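\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{The Training Cost of Error Bars for Data Shapley:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error bar for a Data Shapley value requires its variance under resampling of the training set. Wu et al.\ (2024) write the value as an average of U-statistics, one for each coalition size, and estimate the variance of each by retraining. For utilities with parametric scaling, however, the leading part of the variance comes from covariances between very different sizes. We determine how many trainings these covariances cost. For sizes $s<t$, constant accuracy takes order $(t/s)^{1/2}$ trainings if the training sets are fixed in advance, and order $(t/s)^{1/3}$ if they are chosen adaptively. For a dataset of $n$ points, the variance becomes consistently estimable at $n^{1/2}$ and $n^{1/3}$ trainings respectively, and both exponents are optimal. Two rounds of training suffice, and no extra data are needed. We also find the limit of the minimax error below the thresholds. With $n^\alpha$ adaptive trainings and $1/6\le\alpha\le1/3$, it is exactly $\frac2\pi(1-3\alpha)^2$ times the largest possible variance.
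\end{abstract}

\section{Introduction}

A data market needs a rule for dividing the credit for a model among the records that trained it. Data Shapley \cite{GZ,Jia} pays a point its average marginal contribution to subsets of the other points. Those points are a random sample, so the payment is random too, and a quoted value is hard to interpret without a standard error.

Wu et al.\ \cite{Wu} approach this problem by grouping the subsets according to their size $s$. We call each group a \emph{layer}. A layer is a U-statistic whose leading variance term is governed by a number $\zeta_{1,s}$, which they estimate by Double Monte Carlo or by Pick-and-Freeze. Their interval adds up the layer variances, as is appropriate when the layers use independent data. The layers of an actual Shapley value share one dataset. Already for a smooth function of the sample mean, their covariances exceed the sum of their leading variance terms by a factor of order $\log^2n$.

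These covariances have to be measured by training models. A small coalition occupies a tiny part of a large one, so each measurement carries little information. This raises three questions.
\textit{(1) How many trainings does the covariance of two layers cost?
(2) Does it help to choose training sets in the light of earlier results, which neither algorithm of Wu et al.\ does?
(3) How accurate an error bar can a given budget buy?}
We answer all three with matching upper and lower bounds.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 reduces the variance to cross-layer covariances. Section 5 states the theorems, Section 6 gives the algorithms, and Section 7 works through an example. Section 8 concludes, and the appendices contain the proofs.

\section{Related Work and Contribution}

The expectation of Data Shapley over datasets is the distributional Shapley value \cite{GKZ}. Kwon and Zou \cite{KZ} found the asymptotic variance of a single layer, and Wu et al.\ \cite{Wu} proposed the inference procedure from which we start. Later work estimates the mean and variance of Shapley values for providers with random data \cite{JP}, analyzes exact values as the number of owners grows \cite{Tam}, and proves a central limit theorem for a population version of the value \cite{Den}. Our subject is the least number of trainings from which the variance can be recovered.

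Variance estimation for U-statistics of large order has been developed mainly for ensembles \cite{MH,ZMH,RL}. The bias-corrected jackknife of Wager, Hastie and Efron \cite{WHE} uses order $n$ base models, and Ghosal, Zhou and Hooker \cite{GZH} extend the infinitesimal jackknife to the covariance of two models. Pick-and-Freeze comes from sensitivity analysis \cite{Sob}, where Owen \cite{Owen} studies a general family of such designs, all fixed in advance.

For a single function on the Boolean cube, the first-order variance can be estimated at a cost independent of the dimension by freezing a small fraction of the coordinates \cite{MORS,SGBA}. We borrow this idea for layers of comparable size. For sizes $s\ll t$, even freezing all $s$ points leaves a correlation of at most $\sqrt{s/t}$. Independent pairs of evaluations then need order $t/s$ trainings, which can be as large as $n$. We know of no earlier bound for this problem that is sublinear in $t/s$, and of no earlier lower bound.

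Our adaptive algorithm selects on one variable and measures the response of another. This principle is classical in quantitative genetics \cite{FM} and also appears in distributed estimation of correlations \cite{HS}. Our error curve comes from completing a positive semidefinite band matrix, a problem studied in \cite{DG}. Its evaluation was guided by Arveson's distance formula \cite{Arv} and Carlson's inequality \cite{Car}, although the proof uses neither.

We make three contributions.
\begin{itemize}
\item We find the cost of the covariance of two layers up to constant factors, and show that adaptivity lowers its exponent from $1/2$ to $1/3$.
\item We estimate the variance of Data Shapley consistently from $n^{1/3}$ trainings on subsets of the given dataset. No smaller exponent is possible, even if the data distribution is known.
\item We determine the limiting minimax error for every budget $n^\alpha$, with a closed form on the upper half of the range below each threshold.
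\end{itemize}

\section{Preliminaries}

\subsection{Data Shapley}

Let $\cD$ be an atomless distribution and let $V$ be a real-valued utility on finite sets of points. Fix a point $z$, draw $B_z=\{Z_1,\dots,Z_{n-1}\}$ independently from $\cD$, and put $B=B_z\cup\{z\}$.

\begin{definition}[Data Shapley]
For $|S|=s$ let $h_s(S)=V(S\cup\{z\})-V(S)$. The $s$-th layer and the value of $z$ are
\[
\nu_s=\binom{n-1}{s}^{-1}\sum_{S\subseteq B_z,\ |S|=s}h_s(S),
\qquad \nu(z;B)=\frac1n\sum_{s=0}^{n-1}\nu_s .
\]
\end{definition}

\begin{definition}[Procedures]
A \emph{training} is one evaluation of $V$. A procedure receives $z$ and $B_z$, may randomize, and may evaluate $V$ on any finite sets. It is \emph{non-adaptive} if it chooses all these sets before seeing any value of $V$.
\end{definition}

\subsection{U-statistics}

Unmarked norms and inner products of functions are those of $L^2$. A symmetric square-integrable kernel $f$ of order $s$ has the Hoeffding decomposition \cite{Hoe}
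\[
f(x_1,\dots,x_s)=\E f+\sum_{\emptyset\ne U\subseteq[s]}f_{|U|}(x_U),
\qquad \Var f=\sum_{j=1}^s\binom sj\|f_j\|^2 .
\]
Each $f_j$ integrates to zero in every argument, so the terms are orthogonal. Averaging $f$ over the $s$-subsets of $q$ independent points multiplies the variance of its order-$j$ part by
\begin{equation}\label{damp}
\binom sj\Big/\binom qj\le (s/q)^j .
\end{equation}

\begin{definition}[Cross-layer covariance]
For kernels $f$ and $g$ of orders $s$ and $t$, let $\chi(f,g)=\sqrt{st}\,\ip{f_1}{g_1}$.
\end{definition}

The form $\chi$ is bilinear, ignores additive constants, and satisfies
\begin{equation}\label{cs}
|\chi(f,g)|\le\sd(f)\sd(g).
\end{equation}
Following \cite{Wu}, we write $h_{1,s}$ for the first Hoeffding kernel of $h_s$, and $\zeta_{1,s}=\|h_{1,s}\|^2$.

\section{From Layer Variances to Cross-Layer Covariances}

For a smooth parametric learner, a marginal contribution is roughly $1/s$ times a function of the fitted parameter, and that parameter fluctuates by $s^{-1/2}$. We assume only the resulting moment bounds. Other constants can be absorbed by rescaling $V$.

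\begin{asmp}[Parametric scaling]\label{A}
For all $s\ge1$, $\ \sd(h_s)\le s^{-3/2}$ and $\|h_s-\E h_s\|_4\le2s^{-3/2}$.
\end{asmp}

Define
\[
\psi_s=s^2h_{1,s},\qquad \Psi=\sum_{s=1}^{n-1}\frac{\psi_s}{s},\qquad
\tau_n=\frac{n^3}{\log^2n}\Var\nu(z;B).
\]
Then $\ip{\psi_s}{\psi_t}=\chi(s^{3/2}h_s,t^{3/2}h_t)$, and Assumption \ref{A} gives $\|\psi_s\|\le1$. A standard projection argument yields the following.

\begin{lemma}\label{hajek}
Under Assumption \ref{A}, $\ 0\le n^2(n-1)\Var\nu(z;B)-\|\Psi\|^2\le4$. Hence, uniformly,
\begin{equation}\label{tau}
\tau_n=\frac1{\log^2n}\sum_{s,t=1}^{n-1}\frac{\ip{\psi_s}{\psi_t}}{st}+o(1)\le1+o(1).
\end{equation}
If $\liminf\tau_n>0$, then $\nu(z;B)$, standardized by its mean and variance, converges in law to $\mathcal N(0,1)$.
\end{lemma}

\begin{remark}
The terms with $s=t$ sum to $\sum_ss^2\zeta_{1,s}\le\pi^2/6$, so they vanish in the limit \eqref{tau}. Under the weights $1/(st)$, the pair $(\log s,\log t)/\log n$ is asymptotically uniform on the unit square. A typical term therefore compares two sizes that differ by a power of $n$.
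\end{remark}

\section{Optimal Training Cost and Statistical Inference}

We treat two layers first and then the whole value.

\subsection{Two layers}

\begin{theorem}\label{two}
Let $s<t$ and $r=t/s$. Consider estimating $\chi(f,g)$ from $N\ge1$ evaluations of symmetric kernels $f,g$ of orders $s,t$ with values in $[-1,1]$, given unlimited samples from $\cD$. Up to absolute constant factors, the minimax mean absolute error is
\begin{align*}
&\min\{1,\sqrt{r/N^3}\} &&\text{for adaptive procedures, when } N\le r^{2/5},\\
&\min\{1,\sqrt{r/N^2}\} &&\text{for non-adaptive procedures, when } N\le r^{2/3}.
\end{align*}
The first rate is attained in two rounds. Both lower bounds hold for every $N$.
\end{theorem}

The proof is in Appendix \ref{appB}.

\subsection{The variance of Data Shapley}

Let $R_n^{\rm ad}(N)=\inf\sup\E|\hat\tau-\tau_n|$. The infimum is over procedures that use at most $N$ trainings, and the supremum is over all $(\cD,V,z)$ satisfying Assumption \ref{A}. Define $R_n^{\rm na}(N)$ in the same way for non-adaptive procedures.

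Theorem \ref{two} suggests that $n^\alpha$ trainings reveal $\ip{\psi_s}{\psi_t}$ only when $|\log s-\log t|<3\alpha\log n$. The next quantity measures what such a band leaves undetermined.

\begin{definition}
For $b>0$ let
\[
\cE(b)=\frac12\sup\bigg\{\Big\|\int_0^1\gamma_u\,du\Big\|^2-\Big\|\int_0^1\gamma'_u\,du\Big\|^2\bigg\}.
\]
The supremum is over measurable paths $\gamma,\gamma'$ in the unit ball of a separable real Hilbert space such that $\ip{\gamma_u}{\gamma_v}=\ip{\gamma'_u}{\gamma'_v}$ whenever $|u-v|<b$.
\end{definition}

\begin{theorem}\label{main}
For every $\alpha>0$,
\[
\lim_{n\to\infty}R_n^{\rm ad}(n^\alpha)=\cE(3\alpha),\qquad
\lim_{n\to\infty}R_n^{\rm na}(n^\alpha)=\cE(2\alpha).
\]
Both limits are attained by procedures that train only on subsets of $B$, in two rounds and one round respectively. The lower bounds hold even if $\cD$ is known, $V$ takes values in $[0,1]$, and $V$ is deletion stable in the sense that $|V(S\cup\{x\})-V(S)|\le1/(|S|+1)$ for all $S$ and $x$.
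\end{theorem}

\begin{theorem}\label{curve}
The function $\cE$ is continuous and non-increasing, and it vanishes on $[1,\infty)$. For $0<b\le1$ it satisfies $\frac12(1-b)^2\le\cE(b)\le(1-b)^2$. Moreover,
\[
\cE(b)=\frac2\pi(1-b)^2\qquad\text{for }\tfrac12\le b\le1 .
\]
\end{theorem}

Thus $n^\alpha$ trainings give a uniformly consistent estimate if and only if $\alpha\ge1/3$. For designs fixed in advance, the condition is $\alpha\ge1/2$. The upper bound estimates the inner products in the band and reports the midpoint of the variances compatible with them. The lower bound turns two paths that agree in the band into two random utilities that no procedure can distinguish. The proofs are in Appendices \ref{appC} and \ref{appD}.

\begin{remark}
The lower bounds concern procedures that treat the learner as a black box. The hard utilities are artificial ones in which $\psi_s$ changes direction as $s$ grows. Further knowledge of the learner, such as a formula for its influence function, can reduce the cost.
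\end{remark}

\subsection{Inference Procedure}

Suppose that Assumption \ref{A} holds and $\liminf\tau_n>0$. Let $\hat\tau$ be the two-round estimate from $n^{1/3}$ trainings. Then $\hat\tau/\tau_n\to1$ in probability. By Lemma \ref{hajek} and Slutsky's theorem, the interval
\begin{equation}\label{ci}
\nu(z;B)\pm u_{1-a/2}\,\sqrt{\hat\tau}\;n^{-3/2}\log n
\end{equation}
covers the distributional Shapley value $\E\nu(z;B)$ with probability tending to $1-a$. Here $u_{1-a/2}$ is the standard normal quantile.

The centre can be replaced by a Monte Carlo estimate that draws $m_s=\lceil ns^{-3/2}\rceil$ subsets from layer $s\ge1$. This takes $O(n)$ trainings and has mean squared error at most $n^{-2}\sum_ss^{-3}/m_s=O(n^{-3})$, which is negligible. A buyer who has already been quoted the value needs only the $n^{1/3}$ trainings to attach an error bar to it.

\section{Estimating Algorithms}

Let $f,g$ have orders $s\le t$ and values in $[-1,1]$. Put $r=t/s$ and $D=\lfloor r\rfloor$, and choose integers $1\le m\le D$ and $q\ge2t$. Both algorithms draw a \emph{pool} of $q$ points and $m$ pairs of \emph{blocks} $(A_i^+,A_i^-)$, each block having $s$ points. All points are independent. Both algorithms compute
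\[
y_i=\tfrac12\big(f(A_i^+)-f(A_i^-)\big)\in[-1,1],\qquad i=1,\dots,m.
\]
For $\varepsilon\in\{\pm1\}^m$, a \emph{call at $\varepsilon$} evaluates $g(A_1^{\varepsilon_1},\dots,A_m^{\varepsilon_m},T)$, where $T$ is a newly chosen uniform $(t-ms)$-subset of the pool.

\subsection{Crossed Pick-and-Freeze}

The non-adaptive algorithm pairs every evaluation of $g$ with every $y_i$.
\begin{enumerate}
\item Draw independent uniform sign vectors $\varepsilon^1,\dots,\varepsilon^m$.
\item Make one call at each $\varepsilon^l$, with result $w_l$.
\item Return $\hat\chi=2\sqrt r\,m^{-2}\sum_{l,i}w_l\,\varepsilon_i^l\,y_i$.
\end{enumerate}

\subsection{Select-and-Freeze}

The adaptive algorithm uses the $y_i$ to decide which blocks to freeze together.
\begin{enumerate}
\item Draw independent signs $\varepsilon_i$ with $\mathbb P(\varepsilon_i=1)=(1+y_i)/2$.
\item Make $m$ calls at $\varepsilon$ and $m$ calls at $-\varepsilon$. Let $\bar g_+$ and $\bar g_-$ be the two averages.
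\item Return $\hat\chi=\sqrt r\,(\bar g_+-\bar g_-)/m$.
\end{enumerate}

\begin{lemma}\label{alg}
There is an absolute constant $C$ for which the following hold.
\begin{itemize}
\item[(a)] If $m\le D/2$, Crossed Pick-and-Freeze uses $3m$ evaluations and
\[
\|\hat\chi-\chi(f,g)\|\le C\big(\sqrt r/m+\sqrt{m/r}+\sqrt{t/q}\big).
\]
\item[(b)] If $m\le\sqrt D/4$, Select-and-Freeze uses $4m$ evaluations and
\[
\|\hat\chi-\chi(f,g)\|\le C\big(\sqrt{r/m^3}+m/\sqrt r+\sqrt{t/q}\big).
\]
\item[(c)] For each $\delta\in(0,1)$ and all $s\le t$, root mean squared error $\delta$ is attainable with $O_\delta(r^{1/2})$ evaluations in one round, or $O_\delta(r^{1/3})$ evaluations in two rounds, using $O_\delta(t)$ data points.
\end{itemize}
\end{lemma}

\begin{remark}
One block moves $g$ by about $r^{-1/2}$. With random signs, $m$ blocks move it by $\sqrt{m/r}$. With selected signs the effects add up to $m/\sqrt r$. Comparing each shift with the noise $m^{-1/2}$ of $m$ calls gives $m\approx r^{1/2}$ and $m\approx r^{1/3}$.
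\end{remark}

\section{Case Study}

Let the data lie in $[0,1]$, with mean $\mu$ and variance $\sigma^2$. For nonempty $S$ let $V(S)=F(\bar Z_S)$, where $F\in C^3[0,1]$ and $\bar Z_S$ is the sample mean. Then $h_s=\Phi_s(\bar Z_S)/(s+1)$ with
\[
\Phi_s(x)=(z-x)\int_0^1F'\Big(x+u\,\frac{z-x}{s+1}\Big)du .
\]
These functions are bounded in $C^2$, and $\Phi_s'(\mu)=\varphi+O(1/s)$ with $\varphi=(z-\mu)F''(\mu)-F'(\mu)$. Taylor's theorem gives
\[
s^{3/2}(h_s-\E h_s)=\varphi\sqrt s\,(\bar Z_S-\mu)+O_{L^4}(s^{-1/2}).
\]
So a constant multiple of $V$ satisfies Assumption \ref{A}. Also $\psi_s(x)=\varphi\,(x-\mu)+O_{L^2}(s^{-1/2})$, and therefore $\tau_n\to\varphi^2\sigma^2$.

For the squared-error score $F(x)=1-(x-\mu)^2$ we have $\varphi=-2(z-\mu)$. For every $z\ne\mu$, the interval \eqref{ci} is then asymptotically exact. An interval that keeps only the terms $s^2\zeta_{1,s}$ is too short by a factor of order $\log n$, and its coverage tends to zero.

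\section{Conclusion}

Under parametric scaling, the standard error of Data Shapley is determined by covariances between distant layers. Measuring them takes $n^{1/2+o(1)}$ trainings with a fixed design and $n^{1/3+o(1)}$ with two rounds, and further rounds do not lower the limiting error. The results are asymptotic, and we have not tested the algorithms numerically. We leave open a closed form for $\cE(b)$ when $b<1/2$, and the sharp two-layer rate for budgets beyond those in Theorem \ref{two}.

\appendix

\section{Proof of Lemma \ref{hajek}}

Decomposing each layer gives
\[
n(\nu-\E\nu)=\frac1{n-1}\sum_{i=1}^{n-1}\Psi(Z_i)+W,
\]
where $W$ collects the terms of order at least two and is orthogonal to the sum. By \eqref{damp},
\[
\|W\|\le\sum_{s=1}^{n-1}\frac{s}{n-1}\,s^{-3/2}\le\frac2{\sqrt{n-1}} .
\]
This proves the variance bound, and \eqref{tau} follows because $\|\Psi\|\le1+\log n$.

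If $\liminf\tau_n>0$, then $\|\Psi\|$ has order $\log n$ and $W$ is negligible. Give $[s]$ counting measure. The map $f\mapsto(\E[f\mid Z_i]-\E f)_{i\in[s]}$ has norm at most $1$ between the $L^2$ spaces and at most $2$ between the $L^\infty$ spaces. By Riesz--Thorin interpolation its $L^4$ norm is at most $\sqrt2$. Hence $s^{1/4}\|h_{1,s}\|_4\le2\sqrt2\,s^{-3/2}$ and $\|\Psi\|_4=O(n^{1/4})$. The Lyapunov ratio $\|\Psi\|_4^4/((n-1)\|\Psi\|^4)$ is $O(\log^{-4}n)$, which gives the normal limit. \qed

\section{Proofs of Lemma \ref{alg} and Theorem \ref{two}}\label{appB}

\subsection{Shared points and the pool}

Write $\chi=\chi(f,g)$. If the arguments of $f$ and $g$ share exactly $p\le s$ points, their covariance is $\Gamma_p=\sum_{j=1}^p\binom pj\ip{f_j}{g_j}$. By \eqref{damp}, $\binom pj\le(p/\sqrt{st})^j\binom sj^{1/2}\binom tj^{1/2}$. Applying Cauchy--Schwarz to the terms with $j\ge2$ gives
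\begin{equation}\label{overlap}
\Big|\frac{\sqrt{st}}p\,\Gamma_p-\chi\Big|\le\frac p{\sqrt{st}}\,\mathbf 1\{p>1\}.
\end{equation}

Let $G(a_1,\dots,a_m)$ be the average of $g(a_1,\dots,a_m,T)$ over all $(t-ms)$-subsets $T$ of the pool. For a fixed pool, $G$ is a symmetric kernel of order $m$ whose arguments are blocks with law $\cD^s$. Let $G_j$ be its Hoeffding kernels, and put $\theta=\sqrt r\,\ip f{G_1}$ and $\lambda=t/q\le1/2$.

\begin{lemma}\label{pool}
With expectations taken over the pool, $\E\|G_j\|^2\le2^j/\binom Dj$ for $1\le j\le m$, and $\|\theta-\chi\|\le r^{-1/2}+2\sqrt\lambda$.
\end{lemma}

\begin{proof}
Divide the first $Ds$ arguments of $g$ into $D$ groups of $s$. For $U\subseteq[t]$, let $\kappa(U)\subseteq[D]$ be the set of groups that $U$ meets, and let $e(U)=|U\setminus[ms]|$. Give each nonempty $U$ the weight $\|g_{|U|}\|^2$. The weights sum to at most one.

The kernel $G_j$ is the pool average of the sum of those terms $g_{|U|}(x_U)$ for which $\kappa(U)\cap[m]=[j]$. Applying \eqref{damp} in the last $t-ms$ arguments gives
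\[
\E\|G_j\|^2\le\sum_{U:\ \kappa(U)\cap[m]=[j]}\lambda^{e(U)}\|g_{|U|}\|^2 .
\]
If such a set has $|\kappa(U)|=j+l$, then $e(U)\ge l$. By symmetry among the groups, the sets with $\kappa(U)\supseteq[j]$ carry the fraction $\binom{j+l}j/\binom Dj$ of the weight of all sets with $|\kappa(U)|=j+l$. Since $\lambda^l\binom{j+l}j\le2^j$, the first bound follows.

For $j=1$, the terms with $e(U)=0$ form $\bar G_1=\E_{\rm pool}G_1$, and $\ip f{\bar G_1}=\Gamma_s$. The same count for the remaining terms gives
\[
\E\|G_1-\bar G_1\|^2\le\max_{l\ge0}\lambda^{\max(l,1)}\,\frac{l+1}D\le\frac{2\lambda}D .
\]
Now use $r\le2D$ and \eqref{overlap} with $p=s$.
\end{proof}

\subsection{Upper bounds}

By Lemma \ref{pool}, parts (a) and (b) of Lemma \ref{alg} reduce to bounding $\|\hat\chi-\theta\|$. Write $A^\varepsilon=(A_1^{\varepsilon_1},\dots,A_m^{\varepsilon_m})$.

\paragraph{Part (a).}
Given the pool and the blocks, the variables $w_l\sum_i\varepsilon^l_iy_i$ are independent. Each has second moment at most $m$ and mean $\sum_iy_ic_i$, where $c_i=\E_\varepsilon[\varepsilon_iG(A^\varepsilon)]$. So $\hat\chi$ is within $2\sqrt r/m$ of $(2\sqrt r/m)\sum_iy_ic_i$ in $L^2$.

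Write $c_i=c_i^0+c_i'$ with $c_i^0=\frac12(G_1(A_i^+)-G_1(A_i^-))$. Given the pool, the products $y_ic_i^0$ are independent, with mean $\frac12\ip f{G_1}$ and second moment at most $\frac12\|G_1\|^2$. Therefore $(2\sqrt r/m)\sum_iy_ic_i^0$ is within $2\sqrt{r/(mD)}$ of $\theta$.

In $c_i'$, each $j$-subset of $[m]$ containing $i$, with $j\ge2$, contributes $2^j$ terms with coefficients $\pm2^{-j}$. All these terms are orthogonal, so
\[
\E(c_i')^2=\sum_{j\ge2}\binom{m-1}{j-1}2^{-j}\,\E\|G_j\|^2
\le\frac1m\sum_{j\ge2}j\Big(\frac mD\Big)^j\le\frac{6m}{D^2}.
\]
The $c'_i$ thus contribute at most $2\sqrt{6mr}/D$. Since $m\le r\le2D$, part (a) follows.

\paragraph{Part (b).}
The pairs $(A_i^{\varepsilon_i},A_i^{-\varepsilon_i})$ are independent of each other and of the pool. With respect to $\cD^s$, the block $A_i^{\pm\varepsilon_i}$ has density
\[
a\mapsto2\,\E\Big[\frac{1\pm y_i}2\,\Big|\,A_i^+=a\Big]=1\pm\frac{f(a)-\E f}2\le2 .
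\]
Given the pool, the blocks and $\varepsilon$, the average $\bar g_\pm$ has mean $G(A^{\pm\varepsilon})$ and variance at most $1/m$. Expand $G(A^{\pm\varepsilon})$ in the kernels $G_j$. The constant term cancels in the difference. Given the pool, the first-order sum has mean $\pm\frac m2\ip f{G_1}$ and variance at most $2m\|G_1\|^2$.

A term of order $j$ involves $j$ blocks, whose joint density is at most $2^j$. By \eqref{damp}, $\binom mj^2/\binom Dj\le(m^2/D)^j$. Hence the terms of order at least two have total $L^2$ norm at most
\[
\sum_{j\ge2}\binom mj2^{j/2}\big(\E\|G_j\|^2\big)^{1/2}
\le\sum_{j\ge2}\Big(\frac{2m}{\sqrt D}\Big)^j\le\frac{8m^2}D .
\]
Altogether,
\[
\|\hat\chi-\theta\|\le\frac{2\sqrt r}m\Big(\frac1{\sqrt m}+2\sqrt{\frac mD}+\frac{8m^2}D\Big).
\]
The second term in parentheses is smaller than the first, which proves (b).

\paragraph{Part (c).}
Take a large constant $C_\delta$, let $q=\lceil C_\delta t\rceil$, and let $m=\lceil C_\delta r^{1/2}\rceil$ or $m=\lceil C_\delta r^{1/3}\rceil$. Parts (a) and (b) give the claim once $r\ge r_0(\delta)$, using $2ms+q\le2t+q$ points.

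For $r<r_0$, let $p=\max(1,\lfloor\delta s/2\rfloor)$. The bias in \eqref{overlap} is at most $\delta/2$, and $\sqrt{st}/p\le4\sqrt{r_0}/\delta$. It suffices to estimate $\Gamma_p$ by the sample covariance of $O_\delta(1)$ independent pairs of evaluations, each pair sharing $p$ points. This proves Lemma \ref{alg}.

\paragraph{Upper bounds in Theorem \ref{two}.}
For $N<4$, return $0$. Otherwise take $q$ large, with $m=\lfloor N/3\rfloor$ in (a) and $m=\lfloor N/4\rfloor$ in (b). The stated ranges of $N$ imply the conditions on $m$. They also make the first error term at least as large as the second.

\subsection{Lower bounds}\label{lower}

From here on, let $\omega=3$ for adaptive procedures and $\omega=2$ for non-adaptive ones.

\begin{lemma}\label{gauss}
Let two centred Gaussian vectors have covariance matrices $\Sigma,\Sigma'\succeq\eta I$, whose entries differ by at most $\rho$. Suppose that $N\rho\le\eta/2$. For any procedure that reads at most $N$ coordinates, the two laws $P,P'$ of its output satisfy
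\[
\mathrm{KL}(P\,\|\,P')\le N^\omega\rho^2/\eta^2 .
\]
\end{lemma}

\begin{proof}
Condition on the procedure's own randomness. We may assume that it reads exactly $N$ distinct coordinates and outputs the list $x\in\mathbb R^N$ of their values. Let $\Sigma_x,\Sigma'_x$ be the submatrices on the coordinates read, in the order read. Multiplying the successive conditional densities shows that the density of $P$ at $x$ is the $\mathcal N(0,\Sigma_x)$ density at $x$. The same holds for $P'$ with $\Sigma'_x$.

Let $\Sigma_x=QQ^\top$ be the Cholesky factorization, and put
\[
u=Q^{-1}x,\qquad\Delta=Q^{-1}(\Sigma_x'-\Sigma_x)Q^{-\top}.
\]
Then $\|\Delta\|_F\le N\rho/\eta\le1/2$. For $|a|\le1/2$ we have $\log(1+a)\le a$ and $(1+a)^{-1}-1\le-a+2a^2$. Therefore
\[
\log\frac{dP}{dP'}=\frac12\log\det(I+\Delta)+\frac12u^\top\big((I+\Delta)^{-1}-I\big)u
\le\frac12\big(\tr\Delta-u^\top\Delta u\big)+|\Delta u|^2 .
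\]
Under $P$, the coordinate $u_i$ is standard normal given $x_1,\dots,x_{i-1}$. Because $Q$ is lower triangular, $\Delta_{ij}$ depends only on which coordinates are read in the first $\max(i,j)$ steps. It is thus a function of $x_1,\dots,x_{\max(i,j)-1}$. It follows that $\E[u^\top\Delta u]=\E\tr\Delta$, and so $\mathrm{KL}(P\|P')\le\E|\Delta u|^2$.

In general this is at most $(N\rho/\eta)^2\,\E|u|^2=N^3\rho^2/\eta^2$. For a non-adaptive procedure $\Delta$ is deterministic, and $\E|\Delta u|^2=\|\Delta\|_F^2\le N^2\rho^2/\eta^2$.
\end{proof}

\paragraph{Random kernels.}
Let $\cD$ be uniform on $(0,1]$, divided into $M$ equal cells. Let $\mathcal G_k$ be the set of positive semidefinite $k\times k$ matrices with diagonal entries at most one. Fix $K\in\mathcal G_k$, a number $\eta\in(0,1)$, and disjoint finite sets of sizes $J_1,\dots,J_k$. Give each cell $x$ an independent label $\beta_x\sim\mathcal N(0,K)$. Give each set $S$ of cells an independent $\xi_S\sim\mathcal N(0,1)$. For $|S|\in J_i$ put
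\[
X(S)=|S|^{-1/2}\sum_{x\in S}\beta_{x,i},\qquad Y(S)=\sqrt{1-\eta}\,X(S)+\sqrt\eta\,\xi_S .
\]
For $|S|=s\in J_i$ and $|T|=t\in J_j$,
\begin{equation}\label{cov}
\mathrm{Cov}(Y(S),Y(T))=(1-\eta)K_{ij}\frac{|S\cap T|}{\sqrt{st}}+\eta\,\mathbf 1\{S=T\}.
\end{equation}
A function of $Y$ defines a kernel on points: replace each point by its cell, and use the value $0$ if two points share a cell. One evaluation of such a kernel reveals at most one coordinate of $Y$. We regard $X$ as a kernel too, keeping its additive formula when cells repeat.

We use the following law of large numbers. As $M\to\infty$ with all else fixed, moments and cross-moments of these kernels under $\cD$ converge in probability to the corresponding Gaussian expectations at distinct cells. Indeed, each moment is an average over tuples of cells. For the bounded functions of $Y$ and the polynomials in $X$ used below, its terms have bounded variance. Terms with disjoint tuples are independent, and only a fraction $O(1/M)$ of tuples or pairs of tuples repeat a cell. Chebyshev's inequality gives the claim.

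We also use Le Cam's two-point inequality. For an estimate $\hat\mu$ and real numbers $\mu,\mu'$,
\begin{equation}\label{lecam}
\E_P|\hat\mu-\mu|+\E_{P'}|\hat\mu-\mu'|\ge|\mu-\mu'|\Big(1-\sqrt{\mathrm{KL}(P\|P')/2}\Big).
\end{equation}
It follows by integrating the triangle inequality against $\min(dP,dP')$ and applying Pinsker's inequality.

\paragraph{Lower bounds in Theorem \ref{two}.}
Take $J_1=\{s\}$, $J_2=\{t\}$ and $\eta=1/2$. Let $K$ and $K'$ have unit diagonal and off-diagonal entries $\delta$ and $-\delta$, where $\delta=\frac14\min\{1,\sqrt{r/N^\omega}\}$. Let $f$ and $g$ be the sign of $Y$ on sets of size $s$ and $t$.

If $|S\cap T|=1$, then $Y(S)$ and $Y(T)$ have correlation $\pm\delta/(2\sqrt{st})$. The signs of two centred jointly Gaussian variables with correlation $a$ have covariance $\frac2\pi\arcsin a$. So, as $M\to\infty$, $\chi(f,g)$ converges in probability to $\pm\mu$, where
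\[
\mu=\frac2\pi\sqrt{st}\,\arcsin\frac\delta{2\sqrt{st}}\ge\frac\delta\pi .
\]
By \eqref{cov}, Lemma \ref{gauss} applies with $\rho=\delta/\sqrt r$ and gives $\mathrm{KL}\le1/4$. We may restrict estimates to $[-1,1]$. Letting $M\to\infty$ in \eqref{lecam} shows that the worst-case error is at least $(1-8^{-1/2})\delta/\pi$. \qed

\section{Proof of Theorem \ref{main}}\label{appC}

\paragraph{Discretization.}
For positive integers $k,d$ let $\mu(K)=k^{-2}\sum_{i,j}K_{ij}$ and
\[
\cE_{k,d}=\tfrac12\max\big\{\mu(K)-\mu(K'):\ K,K'\in\mathcal G_k,\ K_{ij}=K'_{ij}\text{ for }|i-j|\le d\big\}.
\]
Averaging a path over $k$ equal intervals gives a Gram matrix in $\mathcal G_k$. Conversely, every matrix in $\mathcal G_k$ comes from a step path. These two operations show that
\begin{equation}\label{sandwich}
\cE\big((d+1)/k\big)\le\cE_{k,d}\le\cE(d/k).
\end{equation}

Let $J_i$ be the set of integers $s\in[\log n,\,n/\log n]$ with $n^{(i-1)/k}\le s<n^{i/k}$. Then $\sum_{s\in J_i}1/s=(1/k+o(1))\log n$, and the omitted sizes have total weight $o(\log n)$. Let $\bar\psi_i$ be the average of $\psi_s$ over $J_i$ with weights proportional to $1/s$. Put $K^V_{ij}=\ip{\bar\psi_i}{\bar\psi_j}$. Then $K^V\in\mathcal G_k$, and \eqref{tau} gives, uniformly under Assumption \ref{A},
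\begin{equation}\label{gram}
\tau_n=\mu(K^V)+o(1).
\end{equation}
Below, $[x]_\Lambda$ denotes $x$ clipped to $[-\Lambda,\Lambda]$.

\paragraph{Upper bound.}
Suppose that $(d+1)/k<\omega\alpha$. We first estimate one inner product $\ip{\psi_s}{\psi_t}$ with $s\le t$. Draw an independent pilot set $S_0$ of size $s$, and put
\[
\tilde f=s^{3/2}\big(h_s-h_s(S_0)\big),\qquad f=[\tilde f]_\Lambda/\Lambda .
\]
Define $\tilde g$ and $g$ in the same way for size $t$. Including the randomness of the pilot, $\|\tilde f\|_4\le4$, so $\|\tilde f-\Lambda f\|\le16/\Lambda$. Clipping does not increase a standard deviation. By \eqref{cs}, $\Lambda^2\chi(f,g)$ is therefore within $32/\Lambda$ of $\chi(\tilde f,\tilde g)=\ip{\psi_s}{\psi_t}$ in root mean square.

Apply Lemma \ref{alg}(c) conditionally on the pilots. This estimates $\ip{\psi_s}{\psi_t}$ to any fixed accuracy with $O((t/s)^{1/\omega})$ trainings and $O(t)$ points. The pilots can be evaluated in the first round, because the other sets of that round do not depend on their values.

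Fix $\delta>0$. For each pair with $|i-j|\le d$, draw $s\in J_i$ and $t\in J_j$ independently, with probabilities proportional to $1/s$ and $1/t$, and run this estimator. Averaging a constant number of sufficiently accurate runs gives estimates $\hat K_{ij}$ that are all within $\delta$ of $K^V_{ij}$ with probability at least $1-\delta$.

Every size ratio used is at most $n^{(d+1)/k}$, so the total number of trainings is $O(n^{(d+1)/(\omega k)})=o(n^\alpha)$. The runs use $O(n/\log n)$ points in total. For large $n$ they can therefore be carried out in parallel on disjoint parts of $B_z$.

Consider the matrices $K\in\mathcal G_k$ with $|K_{ij}-\hat K_{ij}|\le\delta$ for $|i-j|\le d$. Return the midpoint of the range of $\mu(K)$ over these matrices, or $0$ if there are none. Any two of them differ by at most $2\delta$ in the band. By compactness of $\mathcal G_k$, half the range is at most a number that tends to $\cE_{k,d}$ as $\delta\to0$. The matrix $K^V$ is among them with probability at least $1-\delta$, and the output always lies in $[0,1]$. Letting $\delta\to0$ and using \eqref{gram} and \eqref{sandwich}, the upper limit of the minimax risk is at most $\cE(d/k)$.

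\paragraph{Lower bound.}
Suppose that $d/k>\omega\alpha$, and let $K,K'$ attain $\cE_{k,d}$. Use the random kernels of Appendix \ref{lower} with the sets $J_i$ above, once with $K$ and once with $K'$. Fix $\epsilon>0$. Since $\Var X(S)\le1$, we can choose $\eta$ and $\Lambda$ depending only on $\epsilon$ so that $\E([Y(S)]_\Lambda-X(S))^2<\epsilon^2$ for every $S$.

Put $h_s=s^{-3/2}[Y]_\Lambda$ for $s\in\bigcup_iJ_i$, and $h_s=0$ for all other $s$. Take $z=0$, and for finite $S\subset(0,1]$ define
\[
V(S)=\tfrac12,\qquad V(S\cup\{z\})=\tfrac12+h_{|S|}(S).
\]
A nonzero layer has $s\ge\log n$. For large $n$ we thus have $|h_s|\le1/(2s+4)$ for all $s$. It follows that $V$ takes values in $[0,1]$ and has the stated deletion stability.

Fix $n$ and let $M\to\infty$. The variable $[Y(S)]_\Lambda$ has mean zero, second moment below $1$ and fourth moment below $3$. By the law of large numbers in Appendix \ref{lower}, Assumption \ref{A} holds with probability tending to one.

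For $s\in J_i$ and $t\in J_j$, the value of $\chi$ at the additive kernels $X$ of orders $s$ and $t$ is the empirical covariance of $\beta_{x,i}$ and $\beta_{x,j}$ over the cells. This tends to $K_{ij}$. By \eqref{cs} and the choice of $\eta$ and $\Lambda$, with probability tending to one,
\[
|\ip{\psi_s}{\psi_t}-K_{ij}|\le3\epsilon\qquad\text{for all }i,j\text{ and all }s\in J_i,\ t\in J_j .
\]
Choose $M=M(n)$ so that these events have probability $1-o(1)$. On them, \eqref{gram} gives $|\tau_n-\mu(K)|\le3\epsilon+o(1)$. The same statements hold for $K'$.

The matrices $K$ and $K'$ differ only where $|i-j|\ge d+1$, and there the two sizes have ratio at least $n^{d/k}$. By \eqref{cov}, the two covariance matrices of $Y$ differ entrywise by at most $\rho=2n^{-d/(2k)}$. The dataset is independent of $Y$, so it counts as part of the procedure's own randomness. For large $n$, Lemma \ref{gauss} gives
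\[
\mathrm{KL}(P\|P')\le4n^{\omega\alpha-d/k}/\eta^2\longrightarrow0 .
\]
We may restrict estimates to $[0,2]$, so the exceptional events contribute $o(1)$ to their errors. By \eqref{lecam}, the minimax risk is at least $\cE_{k,d}-3\epsilon-o(1)$. Letting $\epsilon\to0$ and using \eqref{sandwich}, its lower limit is at least $\cE((d+1)/k)$.

Finally, let $k\to\infty$ with $d/k\to\omega\alpha$ in both bounds. The continuity of $\cE$, proved below, completes the proof. \qed

\section{Proof of Theorem \ref{curve}}\label{appD}

\begin{lemma}\label{tri}
Let $a,c$ be measurable paths from $[0,1]$ to the unit ball of a separable Hilbert space, with $\ip{a_u}{c_v}=0$ whenever $v<u$. Then $\ip{\int a}{\int c}\le1/\pi$, and equality is possible.
\end{lemma}

\begin{proof}
Let $\bar a_i,\bar c_i$ be the averages over the $i$-th of $k$ equal intervals. Let $\Pi_j$ project onto the orthogonal complement of $\mathrm{span}(\bar c_1,\dots,\bar c_{j-1})$ in $\mathrm{span}(\bar c_1,\dots,\bar c_j)$. Then $\Pi_j\bar a_i=0$ for $i>j$ and $\Pi_j\bar c_i=0$ for $i<j$. Hence
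\[
k^2\Big\langle\int a,\int c\Big\rangle=\sum_{j=1}^k\Big\langle\sum_{i\le j}\Pi_j\bar a_i,\ \sum_{i\ge j}\Pi_j\bar c_i\Big\rangle .
\]
Put $\vartheta_i=i\pi/(2k+2)$ and
\[
p_i=\frac{\cos\vartheta_{i-1}\cos\vartheta_i}{\sin\vartheta_1},\qquad
q_i=\frac{\sin\vartheta_i\sin\vartheta_{i+1}}{\sin\vartheta_1}.
\]
The reciprocals telescope: $\sum_{i\le j}1/p_i=\tan\vartheta_j$ and $\sum_{i\ge j}1/q_i=\cot\vartheta_j$. The product of these two sums is one. By Cauchy--Schwarz, the $j$-th term above is therefore at most
\[
\Big(\sum_ip_i\|\Pi_j\bar a_i\|^2\Big)^{1/2}\Big(\sum_iq_i\|\Pi_j\bar c_i\|^2\Big)^{1/2}.
\]
The projections are mutually orthogonal, so a second application of Cauchy--Schwarz bounds the sum over $j$ by $(\sum_ip_i)^{1/2}(\sum_iq_i)^{1/2}$. Both $\sum_ip_i$ and $\sum_iq_i$ equal $(1+o(1))k^2/\pi$. Letting $k\to\infty$ proves the inequality.

For equality, work in $L^2(0,\pi/2)$, and for $u,v\in(0,1)$ take
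\[
a_u(x)=\frac{2\sqrt{\cos^3x\,\sin x}}{\cos^2(\pi u/2)}\,\mathbf 1\{x>\pi u/2\},\qquad
c_v(x)=\frac{2\sqrt{\sin^3x\,\cos x}}{\sin^2(\pi v/2)}\,\mathbf 1\{x<\pi v/2\}.
\]
These are unit vectors, with disjoint supports when $v<u$. Their integrals over $u$ and $v$ are $\frac4\pi\sqrt{\cos^3x\sin x}\,\tan x$ and $\frac4\pi\sqrt{\sin^3x\cos x}\,\cot x$. The inner product of the integrals is
\[
\frac{16}{\pi^2}\int_0^{\pi/2}\sin^2x\cos^2x\,dx=\frac1\pi .\qedhere
\]
\end{proof}

\paragraph{Continuity.}
Widening the band adds constraints, so $\cE$ is non-increasing. Let $b<b'$ and $\lambda=b/b'$. If $(\gamma,\gamma')$ is admissible for $b$, then $(\lambda\gamma_{\lambda u},\lambda\gamma'_{\lambda u})$ is admissible for $b'$. Each integral moves by at most $1-\lambda$ in norm. Hence $\cE(b')\ge\cE(b)-2(1-\lambda)$, which proves continuity.

\paragraph{General bounds.}
Put $H(u,v)=\ip{\gamma_u}{\gamma_v}-\ip{\gamma'_u}{\gamma'_v}$. The objective is $\frac12\iint H$. We have $|H|\le2$, and $H$ vanishes outside a set of area $(1-b)_+^2$. This gives $\cE(b)\le(1-b)_+^2$.

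For $b<1$, fix a unit vector $e$. Let both paths equal $e$ on $[0,\frac{1-b}2]$, let $\gamma=e$ and $\gamma'=-e$ on $[\frac{1+b}2,1]$, and let both vanish elsewhere. This pair is admissible and has value $\frac12(1-b)^2$.

\paragraph{The exact formula.}
Let $\frac12\le b<1$ and $\ell=1-b\le b$. For an admissible pair, put
\[
a_u=\frac{(\gamma_{\ell u},\ \gamma'_{\ell u})}{\sqrt2},\qquad
c_v=\frac{(\gamma_{b+\ell v},\ -\gamma'_{b+\ell v})}{\sqrt2}.
\]
Then $2\ip{a_u}{c_v}=H(\ell u,b+\ell v)$. This vanishes for $v<u$, because then $0\le b+\ell v-\ell u<b$. The rectangle $[0,\ell]\times[b,1]$ lies above the diagonal and contains all of the support of $H$ there. By symmetry of $H$ and Lemma \ref{tri},
\[
\frac12\iint H=\int_0^\ell\!\!\int_b^1H(u,v)\,dv\,du=2\ell^2\Big\langle\int a,\int c\Big\rangle\le\frac{2\ell^2}\pi .
\]
Conversely, take the extremal paths $a,c$ of Lemma \ref{tri}. For $u,v\in(0,1)$ set $\gamma_{\ell u}=\gamma'_{\ell u}=a_u$ and $\gamma_{b+\ell v}=-\gamma'_{b+\ell v}=c_v$, and let both paths vanish elsewhere. This pair is admissible and has value $2\ell^2/\pi$. \qed

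\end{document}
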